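# THE PRICE OF A USER-DEFINED LOSS IN UNIVERSAL DENOISING OF CONTINUOUS-AMPLITUDE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal denoiser typically estimates the distribution of the clean signal once, and lets each user respond to the resulting posterior under a loss of their own. We determine what this costs relative to a denoiser designed for that loss. Let an arbitrary bounded signal pass through a known memoryless channel that depends analytically on its input, and let $r_n$ be the minimax regret, for a given loss, against the best symbol-by-symbol rule. We construct posteriors, without reference to any loss, whose regret is at most $\sqrt{r_n}$ for every Lipschitz loss, up to a polylogarithmic factor and a superpolynomially small term. No method that reports posteriors can guarantee a better power of $r_n$. For losses of Hölder smoothness $\beta$ in $d$ clean coordinates, the exact power is $\beta/(\beta+d)$. Estimates with polylogarithmically many atoms guarantee no positive power. For scalar channels that are only Lipschitz in total variation, one loss-independent scheme has vanishing regret for every Lipschitz loss for which any scheme does.

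***Index Terms***—Universal denoising, empirical Bayes, minimax regret, plug-in rules, channel inversion, continuous memoryless channels.

## I. INTRODUCTION

The denoiser of Sivaramakrishnan and Weissman [1], [2] carries the two-pass design of the DUDE [3] over to continuous amplitudes. It estimates the output density, inverts the channel to obtain an input distribution, and then applies the Bayes response. The loss enters only in the last step, so one analysis of an image serves all of its users. The same feature motivates estimating the prior in empirical Bayes problems [4]. Consistency theorems do not say whether anything is lost this way. Can one set of posteriors be as good, for every loss, as the best denoiser designed for that loss?

Sharp regret results have mostly concerned one loss at a time. For squared error in Gaussian noise, plug-in rules are nearly minimax [5], [6]. For compactly supported priors, Chen and Wu [7] show that a rate-optimal proper density estimate gives the optimal regret. Kang, Polyanskiy and Teh [8] treat estimation of functions of the clean symbol. The closest questions about many losses at once are the plug-in property of Bickel and Ritov [9], omniprediction [10] and U-calibration [11]. The first concerns efficient estimation of functionals, and the other two learn from observed outcomes. Here the clean symbols are never observed, and each loss is measured against its own minimax regret.

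For analytic channels we show that there is a price, and we find its exponent. Many input distributions explain the data equally well. The best-fitting one may put no mass where another puts a great deal, and a user who trusts it can take a large risk for a tiny gain. We therefore invert the channel by choosing a distribution deep inside the set of plausible inputs, at all amplitude resolutions simultaneously. The main step, Lemma 3, shows how deep such a distribution can be. A matching converse applies to every method that outputs posteriors. A different depth argument gives a weaker guarantee without analyticity.

Several tools are borrowed. These are confidence sets for a prior [12], two-point bounds in Hellinger distance [13], the dyadic argument for approximately convex functions [14], barycentric spanners [15], and Le Cam–Birgé tests [16].

## II. PROBLEM SETTING AND NOTATION

The clean sequence $x^n$ is deterministic, with symbols in $\mathcal X=[0,1]^m$. A symbol may be a gray level, a color, or a pixel together with its context. The outputs $Y_i$ take values in a standard Borel space. They are independent, with known jointly measurable densities $f_{x_i}$ relative to a $\sigma$-finite measure.

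Let $\mathcal P$ be the set of probability measures on $\mathcal X$, with the weak topology. For $F\in\mathcal P$ write
$$f_F=\int f_x\,dF(x),\qquad \psi[F]=\int\psi\,dF.$$
The Hellinger distance is given by $h^2(f,f')=1-\int\sqrt{ff'}$. Its square is jointly convex, and $h^2\le\frac12\|f-f'\|_1\le\sqrt2\,h$.

The channel is **analytic** if $x\mapsto f_x$ extends to a holomorphic $L_1$-valued map on a complex neighborhood of $\mathcal X$. Invertibility is never assumed.

A loss is a continuous function $\Lambda:[0,1]^d\times\mathcal A\to[0,1]$, where $\mathcal A$ is any compact metric space of actions. It reads the first $d$ coordinates of the clean symbol, $1\le d\le m$. For $\beta>0$, we write $\Lambda\in\mathcal L_\beta$ if every $\Lambda(\cdot,a)$ has partial derivatives up to order $\lceil\beta\rceil-1$ bounded by 1, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1. After normalization, $\beta=1$ is the Lipschitz condition of [2].

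For a measurable rule $g$ from outputs to actions, define
$$R_g(x)=\int\Lambda(x,g(y))f_x(y)\,dy,\qquad B(F)=\min_gR_g[F].$$
We call $R_g$ a risk function. The benchmark of [2] is $D(x^n)=B(F_{x^n})$, where $F_{x^n}$ is the empirical distribution. For a possibly randomized denoiser $\hat X$, set
$$\operatorname{Reg}_n(\hat X,\Lambda)=\sup_{x^n}\Big\{\frac1n\sum_{i=1}^nE\,\Lambda(x_i,\hat X_i(Y^n))-D(x^n)\Big\},\qquad r_n(\Lambda)=\inf_{\hat X}\operatorname{Reg}_n(\hat X,\Lambda).$$
The infimum allows the denoiser to depend on $\Lambda$ in any way.

A **soft denoiser** $\Pi$ does not know $\Lambda$. From $Y^n$ and private randomness it produces, for each $i$, a probability measure $\Pi_i$ on $[0,1]^d$. The user plays a minimizer of $\int\Lambda(x,a)\,d\Pi_i(x)$, chosen as a measurable function of $\Pi_i$. The resulting regret is $\operatorname{Reg}_n(\Pi,\Lambda)$. All our results hold for every such choice of minimizers.

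Unless stated otherwise, constants $C,c>0$ and the threshold in "large $n$" depend only on the channel, $m$, $\beta$, and the exponent $A$ in Theorem 1.

## III. CONSTRUCTION OF THE UNIVERSAL DENOISER

Assume the channel is analytic, and put $K=\lceil\log^2n\rceil$. Let $V$ be the space of polynomials of degree at most $2K$ in each variable, and let $M=(2K+1)^m$ be its dimension.

Truncating the Chebyshev expansion of $x\mapsto f_x$ gives a polynomial $p_x$, of degree at most $K$ in each variable and with coefficients in $L_1$, such that
$$\eta:=\max\Big\{e^{-K},\ \sup_x\|f_x-p_x\|_1\Big\}\le Ce^{-cK}.\tag{1}$$
Thus $\eta$ decays faster than every power of $n$. Two inputs that agree on $V$ have output densities within $2\eta$ in $L_1$.

### III-A. Density Estimation

Let $\mathcal N$ be a maximal $3\eta$-separated subset of $\{f_F:F\in\mathcal P\}$ in $L_1$. The corresponding functions $\int p_x\,dF$ are $\eta$-separated and lie in a ball of radius 2 in a space of dimension at most $M$. Hence
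$$\log|\mathcal N|\le M\log(1+4/\eta)\le2MK.$$

Split the positions into sets $T_0,T_1$ by independent fair coins. Let $\hat q_s\in\mathcal N$ maximize $\prod_{i\in T_s}q(Y_i)$.

### III-B. Channel Inverse

Put $\varepsilon^2=9MK/n$. For $q\in\mathcal N$, the set of plausible inputs is
$$U(q)=\{F\in\mathcal P:\ F\text{ agrees on }V\text{ with some }F'\in\mathcal P\text{ satisfying }h(f_{F'},q)\le3\varepsilon\}.$$
It is nonempty, convex and compact. For large $n$, (1) shows that its output densities have Hellinger diameter at most $8\varepsilon$.

To choose a point of $U=U(q)$ we use barycentric spanners [15]. A bounded subset of $\mathbb R^M$ contains at most $M$ vectors of which every member is a linear combination with coefficients in $[-2,2]$. Indeed, take from the set a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule.

A *cell of level $j$* is a dyadic cube of side $2^{-j}$ in the first $d$ coordinates, times $[0,1]^{m-d}$. Boundaries are assigned so that each level partitions $\mathcal X$. For each cell $I$ of level $j\le K$ and each $\mu\in\{1,\frac12,\dots,2^{-dK}\}$, consider the local moment vectors
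$$\Big(\int_Ix^\alpha\,dF\Big)_{x^\alpha\in V},\qquad F\in U,\quad F(I)\le\mu.$$
Let $S(I,\mu)$ consist of at most $M$ of these measures whose vectors form a spanner. It is empty if there is no nonzero vector.

Concatenate the sets $S(I,\mu)$ of level $j$ into a list $\mathcal S_j$. This list is nonempty and has length at most
$$N_j=2^{jd}(dK+1)M.$$
The estimate of the input distribution is
$$\hat F(q)=\frac1{K+1}\sum_{j=0}^K\frac1{|\mathcal S_j|}\sum_{F\in\mathcal S_j}F.\tag{2}$$

For $i\in T_s$, let $\Pi_i^*$ be the posterior of the first $d$ coordinates given $Y_i$ under the prior $\hat F(\hat q_{1-s})$. Where the output density of this prior vanishes, use any fixed measure. The construction involves neither $\Lambda$ nor $\beta$.

### III-C. Extension to Sliding Windows

For a scalar signal and windows of length $2k+1$, divide the window centers into residue classes modulo $2k+1$, as in [2]. Within a class the windows are disjoint. They form a sequence of super-symbols sent through a product channel, with $m=2k+1$ and $d=1$ when the center is listed first. Apply the construction to each class. Square windows in an image are handled by taking residues along both axes.

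## IV. ASYMPTOTIC OPTIMALITY

Write $\gamma=\beta/(\beta+d)$.

**Theorem 1 (achievability).** *Let the channel be analytic. For all $\beta,A>0$, all large $n$ and every $\Lambda\in\mathcal L_\beta$,*
$$\operatorname{Reg}_n(\Pi^*,\Lambda)\le C(\log n)^{6m+9}\,r_n(\Lambda)^{\gamma}+Cn^{-A}.\tag{3}$$
*If the user receives $\hat q_{1-s}$ in place of posteriors, there is a randomized symbol-by-symbol rule for $T_s$, depending on $\hat q_{1-s}$ and $\Lambda$, for which the overall regret is at most*
$$C(\log n)^{4m+5}\,r_n(\Lambda)+Cn^{-A}.\tag{4}$$

**Theorem 2 (converse).** *Let the channel be analytic, let $\beta>0$, and let $\Pi$ be any soft denoiser.*

*(a) For all large $n$ and every $r\in(0,1]$, some two-action loss $\Lambda\in\mathcal L_\beta$ has $r_n(\Lambda)\le r$ and*
$$\operatorname{Reg}_n(\Pi,\Lambda)\ge c(\log n)^{-8m}r^\gamma-r.$$

*(b) Suppose that, under i.i.d. uniform input, with probability at least $1-1/n$ every $\Pi_i$ is supported on at most $s$ points. Then (a) also holds with the lower bound*
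$$c(\log n)^{-4m(1+\beta/d)}s^{-\beta/d}-r.$$

*(c) For the scalar Gaussian channel and any sequence of soft denoisers, there are one fixed loss $\Lambda\in\mathcal L_\beta$, lengths $n_l\to\infty$ and numbers $\delta_l\to0$ such that*
$$r_{n_l}(\Lambda)\le\delta_l,\qquad \operatorname{Reg}_{n_l}(\Pi,\Lambda)\ge\delta_l^{\gamma+o(1)}.$$

Theorems 1 and 2(a) determine the exponent.

**Corollary 1.** *For every analytic channel and all $\alpha,\beta>0$,*
$$\inf_\Pi\ \sup\{\operatorname{Reg}_n(\Pi,\Lambda):\Lambda\in\mathcal L_\beta,\ r_n(\Lambda)\le n^{-\alpha}\}=n^{-\alpha\beta/(\beta+d)+o(1)}.$$
*The scheme $\Pi^*$ attains this for all $\alpha$ and $\beta$ simultaneously.*

By (4), ignoring the loss during the first pass costs only logarithmic factors. The polynomial price arises when the set of plausible inputs is reduced to a single posterior for each symbol.

Part (b) shows that the choice of channel inverse matters. The nonparametric maximum likelihood estimate for scalar Gaussian noise has $O(\log n)$ atoms with the required probability [17]. Its regret can therefore be as large as a negative power of $\log n$ on a loss whose minimax regret is arbitrarily small. The losses in the proof are defined on all of $\mathbb R^d$, so atoms outside the input range do not affect this conclusion.

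The last theorem drops analyticity.

**Theorem 3 (Lipschitz channels).** *Let $m=d=1$ and $\|f_x-f_{x'}\|_1\le C|x-x'|$. There is a soft denoiser $\Pi$ such that, for all large $n$, all $\Lambda\in\mathcal L_1$ and all $\tau\in[(\log n)/n,\frac12]$,*
$$\operatorname{Reg}_n(\Pi,\Lambda)\le C\big(\tau+r_{\lceil n\tau/\log n\rceil}(\Lambda)\big)^{1/3}\log(1/\tau).\tag{5}$$
*In particular, its regret tends to zero whenever $r_n(\Lambda)$ does, and decays polynomially whenever $r_n(\Lambda)$ does.*

The proofs are in the Appendices.

## V. APPLICATION TO CONTINUOUS-TONE IMAGES

The following channels are analytic once the gray scale is mapped affinely to $[0,1]$:

- additive Gaussian noise;
- Poisson noise with bounded mean;
- Rayleigh speckle, the model used in the experiments of [1], provided its scale lies in $[a,b]$ with $a>0$.

In each case the density is holomorphic in the parameter and has an integrable majorant on a complex neighborhood of the parameter interval. Products of analytic channels are analytic. So are their clipped or quantized versions, since processing the output is a bounded linear map on $L_1$. Additive Laplace noise and additive uniform noise fall under Theorem 3.

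For analytic channels and Lipschitz losses, the exact power is $1/2$ for gray levels and $1/4$ for three-component color. Now suppose a fixed loss has derivatives of every order in the clean symbol, each bounded uniformly over actions. A multiple of it lies in each $\mathcal L_\beta$. Hence $r_n(\Lambda)=O(n^{-\alpha})$ implies $\operatorname{Reg}_n(\Pi^*,\Lambda)\le n^{-\alpha+o(1)}$, and such users lose nothing in the exponent.

A fixed context size changes only the logarithmic factor and the constants. The best sliding-window loss $D_k(x^n)$ is at least the weighted average of the benchmarks of the classes in Section III-C. The regret against $D_k$ therefore satisfies (3), averaged over the classes, with $r_n$ replaced by the minimax regret of the corresponding super-symbol problem. That quantity may exceed the minimax regret for overlapping windows. Theorem 2(a) and (b) hold unchanged against $D_k$, because their proofs use only that the benchmark lies in $[0,r]$.

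## VI. CONCLUSION

For analytic channels, reporting posteriors before the loss is known turns a minimax regret $r$ into $r^{\beta/(\beta+d)}$ in the worst case, up to logarithmic factors. The channel inverse (2) attains this power.

Because of its logarithmic factor, (3) is informative only when the minimax regret is below a suitable power of $1/\log n$. We do not claim that the exponent in (5) is sharp, and we have not analyzed running time.

## APPENDIX A. THE FIRST PASS

Let $F_s$ be the empirical distribution of the clean symbols in $T_s$.

**Lemma 1.** *Uniformly in $x^n$, the probability that $F_s\notin U(\hat q_{1-s})$ decays faster than every power of $n$.*

*Proof.* Fix $t\le n$ positions with average output density $\bar f$. Retain each independently with probability $\theta\in\{\frac12,1\}$, and let $\hat q\in\mathcal N$ maximize the likelihood of the retained outputs.

Choose $q_0\in\mathcal N$ with $\|q_0-\bar f\|_1\le3\eta$, and let $\mathcal E=\{0<\bar f\le(1+1/n)q_0\}$. Outside $\mathcal E$ we have $\bar f\le(n+1)|\bar f-q_0|$. So all $t$ outputs lie in $\mathcal E$, except with probability at most $6n^2\eta$.

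If they do and $\hat q=q$, then the product of $\sqrt{q/q_0}(Y_i)$ over retained positions is at least 1. By Markov's inequality and the arithmetic–geometric mean inequality, this event has probability at most
$$\prod_i\Big(1-\theta+\theta\int_{\mathcal E}f_{x_i}\sqrt{q/q_0}\Big)\le\Big(1-\theta+\theta\sqrt{1+1/n}\int\sqrt{\bar fq}\Big)^t\le e^{1/2-\theta t\,h^2(q,\bar f)}.\tag{6}$$
A union bound over $\mathcal N$ gives
$$P\{h^2(\hat q,\bar f)>3MK/(\theta t)\}\le2e^{-K}+6n^2\eta.$$

Apply this first to all $n$ positions with $\theta=\frac12$. Apply it again, conditionally on the split, to $T_s$ with $\theta=1$. Both halves have size at least $n/3$, except with exponentially small probability. Thus, outside an event of superpolynomially small probability, each $\hat q_s$ is within $\varepsilon$ of both $f_{F_{x^n}}$ and $f_{F_s}$. The triangle inequality then gives $h(f_{F_s},\hat q_{1-s})\le3\varepsilon$. ∎

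## APPENDIX B. ONE RULE FOR ALL PLAUSIBLE INPUTS

We use Fan's minimax theorem [18] in the following form, together with its version with signs reversed. If a real function is convex and continuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set, then the minimum in the first and the supremum in the second can be interchanged.

Define
$$\Gamma(F,F')=B\Big(\frac{F+F'}2\Big)-\frac{B(F)+B(F')}2,\qquad\Gamma(U)=\sup_{F,F'\in U}\Gamma(F,F').$$

**Lemma 2.** *Let $x\mapsto f_x$ be Lipschitz in $L_1$, as it is for an analytic channel, and let $\Lambda\in\mathcal L_\beta$.*

*(a) For every integer $t\ge1$ and all $F,F'\in\mathcal P$,*
$$\Gamma(F,F')\le C\big(1+t\,h^2(f_F,f_{F'})\big)^2r_t(\Lambda).$$

*(b) For every nonempty convex $U\subset\mathcal P$ and $\tau\in(0,\frac12]$, some finite convex combination $\varphi$ of risk functions satisfies*
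$$B(F)\le\varphi[F]\le B(F)+C\big(\Gamma(U)\log(1/\tau)+\tau\big)\qquad\text{for all }F\in U.$$

*Proof.* (a) Write $h=h(f_F,f_{F'})$, and first suppose $th^2\le\frac18$. Take a denoiser of length $t$ with regret at most $r$, and choose a position $i$ uniformly. Given $i$, the other outputs and the private randomness, the denoiser applies some rule $g$ to $Y_i$.

For i.i.d. input with law $F$ we have $E\,D(X^t)\le B(F)$. Hence
$$E_F\{R_g[F]-B(F)\}\le r,$$
and likewise for $F'$. For every $g$, the two expressions in braces are nonnegative and sum to at least $2\Gamma(F,F')$. The two laws of the variables that determine $g$ are within $\sqrt{2th^2}\le\frac12$ in total variation. Therefore $\Gamma(F,F')\le2r$, and so $\Gamma(F,F')\le2r_t(\Lambda)$.

In general, let $N$ be the least positive even integer with $N\ge16th^2$, and put
$$b_j=B\big((1-j/N)F+(j/N)F'\big).$$
By joint convexity, the output densities at $j-1$ and $j+1$ have squared Hellinger distance at most $2h^2/N$. The first case gives $2b_j-b_{j-1}-b_{j+1}\le4r_t(\Lambda)$. Thus $b_j+2r_t(\Lambda)j^2$ is a convex sequence, and $\Gamma(F,F')\le N^2r_t(\Lambda)/2$.

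(b) Risk functions take values in $[0,1]$ and satisfy $|R_g(x)-R_g(x')|\le C|x-x'|^{\beta\wedge1}$. Their closed convex hull is therefore compact in the supremum norm.

Let $\pi$ be a finitely supported distribution on $U$ with mean $\bar F$. Let $F^{(l)}\in U$ be the average of $2^l$ independent draws from $\pi$. Since $F^{(l+1)}$ is the midpoint of two copies of $F^{(l)}$,
$$E\,B(F^{(L)})\le\int B\,d\pi+L\,\Gamma(U).$$

Partition $\mathcal X$ into cubes $Q$ of side $w$. The variance of $F^{(L)}(Q)$ is at most $2^{-L}\bar F(Q)$, so
$$E|B(\bar F)-B(F^{(L)})|\le Cw^{\beta\wedge1}+\sum_QE|\bar F(Q)-F^{(L)}(Q)|\le Cw^{\beta\wedge1}+(w^{-m}2^{-L})^{1/2}.$$
This is at most $\tau$ for a suitable $w$ and some $L\le C\log(1/\tau)$. Consequently
$$\min_g\int\big(R_g[F]-B(F)\big)\,d\pi(F)=B(\bar F)-\int B\,d\pi\le L\,\Gamma(U)+\tau.$$

The minimax theorem gives a member of the closed convex hull that satisfies this bound at every $F\in U$. Approximate it within $\tau$ by a finite convex combination. The inequality $B\le\varphi$ holds for every such combination. ∎

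## APPENDIX C. DEPTH OF THE ESTIMATE AND PROOF OF THEOREM 1

**Lemma 3.** *Let $U=U(q)$ and $\hat F=\hat F(q)$. Let $\psi$ be continuous with $\psi[F]\ge0$ for all $F\in U$. Suppose that, on each cell of some level $j\le K$, $\psi$ is uniformly within $\Delta$ of a member of $V$. Then*
$$\sup_{F\in U}\psi[F]\le2(K+1)N_j\,\psi[\hat F]+12M\Delta.$$

*Proof.* **Step 1: decomposition.** Fix $\tau>0$. We claim that
$$\psi+\tau=u+v,\qquad u\ge0\text{ pointwise},\qquad v\in V,\qquad v[F]\ge0\text{ for }F\in U.\tag{7}$$

Let $\Phi(F)$ be the vector of moments of $F$ on $V$. Membership in $U$ depends only on $\Phi(F)$. Hence the compact convex set $\{(\Phi(F),\psi[F]):F\in\mathcal P\}$ is disjoint from the closed convex set $\Phi(U)\times(-\infty,-\tau]$. Strict separation gives a vector $\lambda$ and numbers $a,b$ with
$$\lambda\cdot\Phi(F)+a\psi[F]>b>\lambda\cdot\Phi(F')+az\qquad(F\in\mathcal P,\ F'\in U,\ z\le-\tau).$$
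Letting $z\to-\infty$ shows $a\ge0$, and taking $F=F'$ shows $a\ne0$. Set
$$v(x)=\tau+\big(b-\lambda\cdot\Phi(\delta_x)\big)/a.$$
The left inequality at $F=\delta_x$ gives $\psi+\tau\ge v$. The right inequality at $z=-\tau$ gives $v[F']\ge0$. This proves (7).

**Step 2: the polynomial part.** If a function $w$ satisfies $w[F']\ge0$ for all $F'\in U$, then (2) gives, at every level $l$,
$$\sum_{F'\in\mathcal S_l}w[F']\le(K+1)N_l\,w[\hat F].\tag{8}$$
Fix $F\in U$. The spanner $S(\mathcal X,1)$ and (8) yield
$$v[F]\le2\sum_{F'\in S(\mathcal X,1)}v[F']\le2(K+1)N_j\,v[\hat F].\tag{9}$$

**Step 3: the nonnegative part.** On each cell $I$ of level $j$ there is $P_I\in V$ with
$$0\le u\le P_I\le u+2\Delta\qquad\text{on }I.$$
Let $\mu_I$ be the smallest allowed value of $\mu$ with $F(I)\le\mu$. Then
$$\sum_I\mu_I\le2+2^{jd}2^{-dK}\le3.$$
The spanner property, and the bound $F'(I)\le\mu_I$ for $F'\in S(I,\mu_I)$, give
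$$\int_Iu\,dF\le\int_IP_I\,dF\le2\sum_{F'\in S(I,\mu_I)}\int_IP_I\,dF'\le2\sum_{F'\in S(I,\mu_I)}u[F']+4M\Delta\mu_I.$$
Summing over $I$ and using (8), we obtain
$$u[F]\le2(K+1)N_j\,u[\hat F]+12M\Delta.$$
Add (9) and let $\tau\to0$. ∎

The mass constraint in $S(I,\mu)$ is what keeps $\Delta$ from being multiplied by the number of cells.

*Proof of Theorem 1.* Fix $q\in\mathcal N$, and write $U=U(q)$ and $\hat F=\hat F(q)$. The diameter bound and Lemma 2(a) give $\Gamma(U)\le C(MK)^2r_n(\Lambda)$.

Put $\tau=n^{-(A+1)/\gamma}$ and $\bar r=r_n(\Lambda)+\tau$. Lemma 2(b) supplies $\varphi$ with
$$B(F)\le\varphi[F]\le B(F)+\rho\quad(F\in U),\qquad\rho=C(MK)^2(\log n)\,\bar r.\tag{10}$$

Let $\hat g$ be the user's Bayes rule for $\hat F$, and set $\psi=R_{\hat g}-\varphi+\rho$. By (10),
$$0\le R_{\hat g}[F]-B(F)\le\psi[F]\quad(F\in U),\qquad\psi[\hat F]\le\rho.\tag{11}$$

We check the approximation hypothesis of Lemma 3. On a cell of level $j$, replace $\Lambda(\cdot,a)$ by its Taylor polynomial $P(\cdot,a)$ of degree $\lceil\beta\rceil-1\le K$. The error is at most $C2^{-j\beta}$, uniformly in $a$. For every rule $g$, the function
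$$x\mapsto\int P(x,g(y))\,p_x(y)\,dy$$
belongs to $V$. By (1), it is within $C(2^{-j\beta}+\eta)$ of $R_g$ on the cell. The same bound therefore holds for $\psi$, and Lemma 3 gives
$$\sup_{F\in U}\{R_{\hat g}[F]-B(F)\}\le CM\big(K^22^{jd}\rho+2^{-j\beta}+\eta\big).$$

Choose $j$ so that $2^{-j(\beta+d)}$ is comparable to $\bar r$. Then $j=O(\log n)\le K$, and the right side is at most
$$CM^3K^4(\log n)\,\bar r^\gamma\le C(\log n)^{6m+9}\,\bar r^\gamma.\tag{12}$$

Now condition on the split and on the outputs in $T_{1-s}$. The rule $\hat g$ used on $T_s$ is then fixed, and its expected average loss there is $R_{\hat g}[F_s]$. By Lemma 1, this exceeds $B(F_s)$ by at most (12), except with superpolynomially small probability. Losses lie in $[0,1]$, and concavity gives
$$\sum_s\frac{|T_s|}nB(F_s)\le B(F_{x^n})=D(x^n).$$
This proves (3).

For (4), use the randomized rule whose risk function is $\varphi$, and apply (10) in place of (12). ∎

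## APPENDIX D. PROOF OF THEOREM 2

**Indistinguishable inputs.** Let $\mathsf k(z,x)$ be the reproducing kernel of $V$ in $L_2([0,1]^m)$. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$. Hence $|\mathsf k|\le M^2$. With $\lambda=M^{-2}$, define
$$F_z=\lambda\delta_z+\big(1-\lambda\,\mathsf k(z,x)\big)\,dx.$$
This is a probability measure, and it agrees with the uniform distribution on $V$. By (1), the laws of $Y^n$ under i.i.d. $F_z$ input and i.i.d. uniform input are within $n\eta$ in total variation.

**The losses.** Take a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\chi(0)=1$. Divide $[0,1]^d$ into $N^d$ equal cubes. For each center $z$, put
$$b_z(x)=\kappa N^{-\beta}\chi(N(x-z)),\qquad\Lambda_z(x,0)=r,\qquad\Lambda_z(x,1)=b_z(x).$$
For a small constant $\kappa$, all these losses lie in $\mathcal L_\beta$. When writing $F_z$, complete $z$ to a point of $\mathcal X$ with zeros.

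The benchmark lies in $[0,r]$. Always playing 0 therefore shows that $r_t(\Lambda_z)\le r$ for every length $t$.

Call $z$ *flagged at $i$* if $\int b_z\,d\Pi_i\ge r$. If $z$ is not flagged, the user with loss $\Lambda_z$ must play 1.

Suppose that under uniform input, outside an event of probability $1/n$, at most a fraction $\lambda/4$ of the centers are flagged at each $i$. Then some $z$ is flagged with probability at most $\lambda/4+1/n$, on average over $i$. Under $F_z$ this probability is at most
$$\lambda/4+1/n+n\eta\le\lambda/2.$$
But under $F_z$ we have $P\{X_i=z\}=\lambda$. So with average probability at least $\lambda/2$, the symbol equals $z$ and the user plays 1. Some individual sequence does at least as badly as this average, which gives
$$\operatorname{Reg}_n(\Pi,\Lambda_z)\ge\tfrac12\lambda\kappa N^{-\beta}-r.\tag{13}$$

**(a)** The functions $b_z$ have disjoint supports, so at most $\kappa N^{-\beta}/r$ centers are flagged at any $i$. Take
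$$N=\big\lceil(4\kappa/(\lambda r))^{1/(\beta+d)}\big\rceil.$$
The right side of (13) is then at least $c\lambda^{1+\gamma}r^\gamma-r$. Since $\lambda\ge c(\log n)^{-4m}$, part (a) follows.

**(b)** A measure with at most $s$ atoms flags at most $s$ centers. Take $N=\lceil(4s/\lambda)^{1/d}\rceil$ in (13).

**(c)** We first show that each fixed $\Lambda_z$ has $r_n(\Lambda_z)=O((\log n)^{-A})$ for every $A$, with constants depending on the loss.

For large $n$, any $F,F'\in U(q)$ satisfy $\|f_F-f_{F'}\|_1\le n^{-1/3}$. If $\sigma^2$ is the noise variance, their characteristic functions differ at $\omega$ by at most $\min\{2,n^{-1/3}e^{\sigma^2\omega^2/2}\}$. Multiply each $R_g$ by a smooth cutoff equal to 1 on $[0,1]$. The resulting Fourier transforms decay faster than every power of $|\omega|$, uniformly in $g$. Splitting the inversion integral at $|\omega|=c\sqrt{\log n}$ gives
$$\sup_g|R_g[F]-R_g[F']|=O((\log n)^{-A}).$$
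A Bayes rule for $F'$ has excess risk at $F$ at most twice this supremum. By Lemma 1, the regret of $\Pi^*$ has the required order.

Now choose $n_1<n_2<\cdots$ inductively, and put $\delta_l=(\log n_l)^{-l}$. Let $\Lambda_l$ be the loss from (a) at length $n_l$ with $r=\delta_l$. By the preceding paragraph, $n_l$ can be taken so large that $r_{n_l}(\Lambda_j)\le\delta_l$ for all $j<l$. For $j\ge l$ the same inequality follows by playing 0.

On the action space $\{0,1\}^{\mathbb N}$ define
$$\Lambda(x,a)=\sum_{l\ge1}2^{-l}\Lambda_l(x,a_l).$$
This loss lies in $\mathcal L_\beta$. Benchmarks and Bayes responses separate over its components, so $r_{n_l}(\Lambda)\le\delta_l$.

Under any i.i.d. input $F$, each component has nonnegative expected regret, since its expected loss is at least $B(F)\ge E\,D(X^n)$. Using the input that gave (13) for component $l$, we obtain
$$\operatorname{Reg}_{n_l}(\Pi,\Lambda)\ge2^{-l}\big(c(\log n_l)^{-8}\delta_l^\gamma-\delta_l\big)=\delta_l^{\gamma+o(1)}.\qquad∎$$

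## APPENDIX E. PROOF OF THEOREM 3

Without analyticity, the plausible inputs need not be described by a few moments. The next lemma applies to any compact convex set.

**Lemma 4.** *Every nonempty compact convex set $U$ of probability measures on $[0,1]$ contains a point $\hat F$ with the following property. If $\psi$ is 1-Lipschitz, $\psi[F]\ge0$ on $U$, and $S=\sup_{F\in U}\psi[F]\in(0,2]$, then*
$$S^3\le C\,\psi[\hat F]\log^2(4/S),$$
*where $C$ is an absolute constant.*

*Proof.* For $j\ge0$ put $w=2^{-j}$. Let $\Psi_j$ be the set of such $\psi$ with $S\in(w,2w]$. We will find $G_j\in U$ with $\psi[G_j]\ge cw^3$ for all $\psi\in\Psi_j$. Then
$$\hat F=\sum_{j\ge0}\frac{G_j}{(j+1)(j+2)}$$
has the required property.

If $\Psi_j$ is empty, any $G_j$ will do. Otherwise, by the minimax theorem, it suffices to show that
$$\rho:=\max_{F\in U}\sum_a\pi_a\psi_a[F]\ge cw^3$$
for every finite family $\psi_a\in\Psi_j$ and every probability vector $\pi$.

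Choose $H_a\in U$ with $\psi_a[H_a]>w$, and form the matrix $Z_{ab}=\sqrt{\pi_a\pi_b}\,\psi_a[H_b]$. Since $0\le\psi_a[H_b]\le2w$,
$$\operatorname{tr}Z>w,\qquad\|Z\|_{\rm HS}^2\le2w\rho.$$

Let $Z_L$ be the matrix obtained by replacing each $\psi_a$ with its piecewise linear interpolant on the grid of mesh $2^{-L}$. Its rank is at most $2^L+1$. The interpolation error has the Faber–Schauder expansion
$$\sum_{l\ge L}\ \sum_{k=1}^{2^l}c_{alk}\,e_{lk},\qquad|c_{alk}|\le2^{-l},$$
where the $e_{lk}$ of one level are tents of height 1 on disjoint intervals.

Level $l$ contributes to $Z-Z_L$ the product of the matrices $(\sqrt{\pi_a}\,c_{alk})_{a,k}$ and $(\sqrt{\pi_b}\,e_{lk}[H_b])_{k,b}$. Their Hilbert–Schmidt norms are at most $2^{-l/2}$ and 1. Thus $Z-Z_L$ has nuclear norm at most $4\cdot2^{-L/2}$.

Let $P$ be the orthogonal projection onto the range of $Z_L$. Then
$$w<\operatorname{tr}(PZ)+\operatorname{tr}\big((\mathrm{Id}-P)(Z-Z_L)\big)\le\sqrt{2w\rho\,(2^L+1)}+4\cdot2^{-L/2}.$$
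Taking $64/w^2\le2^L<128/w^2$ gives $\rho\ge w^3/1032$. ∎

*Proof of Theorem 3.* Let $W$ be the Wasserstein-1 distance. Risk functions are uniformly Lipschitz, so $B$ is Lipschitz with respect to $W$. Split the positions at random as before. We use one half to build a prior for the other.

**The plausible set.** For each dyadic $\tau\in[1/(2n),1]$, cover $\mathcal P$ by at most $e^{C/\tau}$ closed $W$-balls of radius $\tau$. Such a cover is obtained by approximating distribution functions with monotone lattice paths. Put
$$\varepsilon_\tau^2=C_1(1/\tau+\log n)/n.$$
Call two balls *separated* if $h^2(f_F,f_{F'})\ge\varepsilon_\tau^2$ for all $F$ in the first and $F'$ in the second.

For each separated pair there is a positive function $\xi$ with
$$\int\xi f_F\le1-\varepsilon_\tau^2/2,\qquad\int\xi^{-1}f_{F'}\le1-\varepsilon_\tau^2/2$$
throughout the respective balls. This is the Le Cam–Birgé construction [16]. To verify it, write
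$$\int\sqrt{f_Ff_{F'}}=\inf_\xi\tfrac12\int(\xi f_F+\xi^{-1}f_{F'}),$$
where $\xi$ ranges over functions bounded away from 0 and $\infty$. Apply the minimax theorem over the two balls, and rescale $\xi$ to make the two suprema equal.

Discard the first ball if the product of $\xi(Y_i)$ over the training half is at least 1. Otherwise discard the second. As in (6), a given test discards a ball containing $F_{x^n}$ with probability at most $e^{-n\varepsilon_\tau^2/4}$.

Let $U$ be the intersection, over all scales, of the convex hulls of the surviving balls. It is compact and convex. If $C_1$ is large, a union bound shows that $F_{x^n}\in U$ with probability at least $1-1/n$. Use the prior $\hat F$ of Lemma 4, or any fixed prior if $U$ is empty. Only finitely many sets $U$ can occur, so this choice is measurable.

**The midpoint gap.** Fix a scale $\tau$ and $F,F'\in U$. Both are mixtures of points in surviving balls. No two surviving balls are separated, so each pair of them contains two points whose output densities have $h^2<\varepsilon_\tau^2$.

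Average these pairs with the product of the two sets of mixture weights. This gives $\tilde F,\tilde F'$ within $W$-distance $2\tau$ of $F,F'$, with $h^2(f_{\tilde F},f_{\tilde F'})\le\varepsilon_\tau^2$.

For $\tau$ in the range of the theorem, use a dyadic scale within a factor of 2, and put $t=\lceil n\tau/\log n\rceil$. Then $t\varepsilon_\tau^2\le C$, and Lemma 2(a) gives
$$\Gamma(U)\le C\big(\tau+r_t(\Lambda)\big).$$

**The regret.** Lemma 2(b) yields $\varphi$, and hence $\psi$ satisfying (11), with
$$\rho=C\big(\tau+r_t(\Lambda)\big)\log(1/\tau).$$
If $\rho\ge1$, then (5) is trivial. Otherwise, Lemma 4 applies to a constant multiple of $\psi$. Treating the cases $S\le\tau$ and $S>\tau$ separately, we get
$$\sup_{F\in U}\{R_{\hat g}[F]-B(F)\}\le C\big(\rho\log^2(1/\tau)\big)^{1/3}.$$
This is of the order of the right side of (5), and it applies to $F_{x^n}$ with probability at least $1-1/n$.

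Finally, the conditional expected loss on $T_s$ is
$$R_{\hat g}[F_s]\le R_{\hat g}[F_{x^n}]+CW(F_s,F_{x^n}).$$
At each point, the distribution function of $(|T_s|/n)(F_s-F_{x^n})$ has mean zero and variance at most $1/(4n)$. Since $W$ is the $L_1$ distance between distribution functions, the last term contributes $O(n^{-1/2})$ to the regret. It is absorbed by $\tau^{1/3}$, which proves (5).

If $r_n(\Lambda)\to0$, let $n\to\infty$ and then $\tau\to0$. If $r_n(\Lambda)=O(n^{-\alpha})$, take $\tau=n^{-\alpha/(1+\alpha)}$. ∎
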